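\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\bk}{\mathbf k}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Cubic Schr\"odinger equations with memory: loss of stabilization]
{Loss of stabilization for a cubic biharmonic Schr\"odinger equation with lacunary infinite memory}
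\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cubic biharmonic Schr\"odinger equation, defocusing or focusing, on a hinged box of dimension two or three, damped by an infinite memory acting on $\Delta^2y$. The kernel is a regular exponentially decaying kernel plus an arbitrarily small series $\sum_j\gamma_je^{-r_js}$. It is bounded, decreasing and convex, but its derivative is allowed to be unbounded at the origin. The energy is non-increasing, and it tends to zero for the linear equation. We prove that this decay fails for the nonlinear equation when the side lengths are Baire generic and the $r_j$ increase fast enough. There are global solutions with arbitrarily small continuous data that keep, for all time, a fraction of their energy as close to one as we wish, because their mass escapes to infinite frequency. The data of non-decaying solutions are dense in the space of absolutely convergent sine series. The same holds for the defocusing second-order equation on the square, with memory acting on $\Delta y$.
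\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting}
The equation $i\partial_ty+\Delta y-\Delta^2y=\lambda|y|^2y$ describes laser beams in a Kerr medium when fourth-order dispersion is retained \cite{KS}. Capistrano--Filho, de Jesus and Gonzalez Martinez \cite{CJG} showed that an infinite memory stabilizes its linear part. They obtained decay rates for smooth data and, by density, decay for all data of finite energy. They left the nonlinear equation open.

We consider that equation with the strongest of their three memory terms:
\begin{equation}\label{main}
\begin{cases}
\displaystyle i\partial_ty+\Delta y-\Delta^2y+i\int_0^\infty f(s)\Delta^2y(t-s)\,ds=\lambda|y|^2y&\text{in }\Omega\times(0,\infty),\\
y=\Delta y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0,\qquad y(t)=0\ \text{ for }t<0.
\end{cases}
\end{equation}
Here $\lambda\in\R$, $n\in\{2,3\}$, and $\Omega=\prod_{\nu=1}^n(0,\pi/\sqrt{\alpha_\nu})$ with $\alpha\in(0,\infty)^n$. We also treat the cubic version of the model of Cavalcanti, Domingos Cavalcanti, Guesmia and Sep\'ulveda \cite{CDGS} on the square $\Omega=(0,\pi)^2$,
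\begin{equation}\label{second}
i\partial_ty+\Delta y-i\int_0^\infty f(s)\Delta y(t-s)\,ds=\lambda|y|^2y,\qquad y|_{\partial\Omega}=0,
\end{equation}
with the same initial conditions. The kernels are the following.

\begin{assumption}\label{A}
We have
\begin{equation}\label{kernel}
f(s)=f_0(s)+\sum_{j\ge1}\gamma_je^{-r_js},\qquad \gamma_j>0,\quad\sum_{j\ge1}\gamma_j<\infty,\quad r_j\ge1,
\end{equation}
where $f_0\in C^2([0,\infty))$ tends to zero at infinity, $f_0'<0$, and $-c_1f_0'\le f_0''\le-c_0f_0'$ for some $c_0,c_1>0$.
\end{assumption}

One may take $f_0(s)=e^{-s}$, and then $f$ is completely monotone. The function $g=-f'$ is positive and integrable, and $g'\le-cg$ on $(0,\infty)$ with $c=\min\{c_1,1\}$.

Write $B=\Delta^2$ for \eqref{main} and $B=-\Delta$ for \eqref{second}. The energy is that of \cite{CJG,CDGS}:
\begin{equation}\label{energy}
E(t)=\frac12\Big(\|y(t)\|^2+\int_0^\infty g(s)\|B^{1/2}\eta^t(s)\|^2ds\Big),\qquad\eta^t(s)=\int_{t-s}^ty(\tau)\,d\tau .
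\end{equation}
The cubic term does not contribute to $E'$, so the dissipation law is the same as in the linear case. This leads to the basic question.

\begin{problem}\label{P}
If the memory stabilizes the linear equation, does $E(t)\to0$ for every global solution of the nonlinear one? Is this true at least for small data and the defocusing sign $\lambda>0$?
\end{problem}

We show that, for kernels of the form \eqref{kernel}, the answer to both questions can be negative.

\subsection{Historical background}
The use of the past history as a state variable is due to Dafermos \cite{Da}. Kernels for which $g$ is integrable but unbounded at the origin are standard in that theory; see \cite{CP}. The decay estimates of \cite{CDGS,CJG} build on Guesmia's method \cite{Gu}, and both papers are linear. With frictional damping in place of memory, stabilization of the nonlinear fourth-order equation is studied in \cite{CC} on the circle and in \cite{SZZ} on compact manifolds. Memory is weaker than friction, since its damping rate tends to zero at high frequency. Problem \ref{P} is therefore tied to the transfer of mass between frequencies.

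For the conservative cubic Schr\"odinger equation on $\mathbb T^2$, Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT} obtained large finite growth of Sobolev norms from a finite set of resonant modes. See \cite{GK} for estimates of the time and \cite{GG} for near-resonances on irrational tori. Unbounded orbits were found in \cite{Ha} for modified nonlinearities and in \cite{HPTV} on product spaces. Infinite cascades on the square torus are the subject of the recent preprint \cite{Ch}. These works concern Hamiltonian flows. In Problem \ref{P} every mode is damped, and growth of Sobolev norms would not suffice: a fixed amount of mass has to leave each frequency before it is dissipated there.

\subsection{Notations}
We write $\N=\{1,2,\dots\}$ and normalize the measure of $\Omega$ to one. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\langle u,v\rangle=\re\int_\Omega u\bar v$. For $k,h\in\Z^n$ put
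\[
k\cdot h=\sum_\nu\alpha_\nu k_\nu h_\nu,\qquad|k|^2=k\cdot k,\qquad[k]=(|k_1|,\dots,|k_n|).
\]
For \eqref{second} we have $n=2$ and $\alpha=(1,1)$. The functions $e_k=2^{n/2}\prod_\nu\sin(\sqrt{\alpha_\nu}k_\nu x_\nu)$, $k\in\N^n$, form an orthonormal basis. Let $Q_L=\{1,\dots,L\}^n$, and let $\Pi_L$ be the projection on the modes in $Q_L$. We set
\[
\W=\Big\{y=\sum_ky_ke_k:\ \|y\|_\W=\sum_k|y_k|<\infty\Big\}\subset C(\overline\Omega).
\]
A \emph{solution} is a continuous $\W$-valued function of time whose coefficients satisfy
\begin{equation}\label{modes}
y_k'+i\omega_ky_k+\beta_k\,f*y_k=-i\lambda(|y|^2y)_k,\qquad f*u(t)=\int_0^tf(s)u(t-s)\,ds.
\end{equation}
Here $\omega_k=|k|^4+|k|^2$ and $\beta_k=|k|^4$ for \eqref{main}, while $\omega_k=\beta_k=|k|^2$ for \eqref{second}. We also write $\omega(k)$ for $\omega_k$. Each $y_0\in\W$ has a unique maximal solution, and its energy is finite and non-increasing (Lemma \ref{local}).

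Finally, $f_m=f_0+\sum_{1\le j\le m}\gamma_je^{-r_js}$, with the conventions $f_{-1}=f_0$ and $\gamma_0=0$. Note that $f_m(0)$ does not depend on the $r_j$.

\subsection{Main results}
The linear equations behave as in \cite{CJG,CDGS}.

\begin{proposition}\label{linear}
Under Assumption \ref{A}, if $\lambda=0$, then $E(t)\to0$ for every $y_0\in L^2(\Omega)$.
\end{proposition}

We say that a statement holds for \emph{all sufficiently lacunary} $(r_j)$ if there are thresholds $R_1,R_2(r_1),R_3(r_1,r_2),\dots$ such that it holds whenever $r_j\ge R_j(r_1,\dots,r_{j-1})$ for every $j$.

\begin{theorem}\label{T1}
Let $n\in\{2,3\}$. There is a residual set $\mathcal G\subset(0,\infty)^n$ with the following property. Fix $\alpha\in\mathcal G$, $\lambda\ne0$, and any $f_0$ and $(\gamma_j)$ as in Assumption \ref{A}. Then the following holds for all sufficiently lacunary $(r_j)$.

For every $\varphi\in\W$, $M>0$ and $\delta\in(0,1)$ there are $k\in\N^n$ and $y_0\in\W$ with
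\begin{equation}\label{datum}
\|y_0-\varphi-\sqrt M\,e_k\|_\W<\delta
\end{equation}
such that the solution of \eqref{main} is global and
\begin{equation}\label{escape}
\liminf_{t\to\infty}\|(I-\Pi_L)y(t)\|^2\ge(1-\delta)M\qquad\text{for every }L.
\end{equation}
In particular, $E(t)\ge\frac12(1-\delta)M$ for all $t\ge0$.
\end{theorem}

For the second-order equation the domain is explicit.

\begin{theorem}\label{T2}
Fix $\lambda>0$, and any $f_0$ and $(\gamma_j)$ as in Assumption \ref{A}. For all sufficiently lacunary $(r_j)$, the conclusion of Theorem \ref{T1} holds for \eqref{second} on $(0,\pi)^2$.
\end{theorem}

Taking $\varphi=0$ and $\delta$ much smaller than $\sqrt M$ gives the first assertion below. Taking $M$ and $\delta$ small gives the second.

\begin{corollary}
In the setting of either theorem:
\begin{enumerate}
\item[i.] for every $\varepsilon>0$ there is a global solution with $0<\|y_0\|_\W<\varepsilon$ and $E(t)\ge(1-\varepsilon)E(0)$ for all $t\ge0$;
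\item[ii.] the data of global solutions with $\lim_{t\to\infty}E(t)>0$ are dense in $\W$, hence in $L^2(\Omega)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The scope of these results is as follows.
\begin{enumerate}
\item[i.] Every partial sum $f_m$ satisfies the kernel hypotheses of \cite{CJG}, in their most favorable case $g'\le-cg$. Moreover, $\|f-f_0\|_{W^{1,1}}\le2\sum\gamma_j$ can be as small as we wish, and each added term is dissipative.
\item[ii.] The construction gives no bound on $\sum\gamma_jr_j$, so we must allow $g(0^+)=\infty$. The hypotheses $f\in C^2([0,\infty))$ and $f''\le-c_0f'$ of \cite{CJG} are thus not retained. Our domain is also a hinged box, while theirs is smooth and clamped. We do not decide the nonlinear problem under exactly their hypotheses.
\item[iii.] The solutions are continuous, unique and of finite energy \eqref{energy}. We claim no Sobolev regularity of positive order, so decay for smooth data is not excluded. The thresholds $R_j$ are not explicit.
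\end{enumerate}
\end{remark}

\subsection{Novelty and structure of the work}
The cascade is driven by the memory itself. The term $\gamma e^{-rs}$ damps a mode of high frequency $\omega$ at a rate close to $\gamma r\omega/(r^2+\omega^2)$. A lacunary kernel therefore has absorbing bands separated by almost transparent gaps.

A very small amount of mass at very high frequency descends a ladder of four-wave resonances. At each rung it lifts an equal amount of mass from one gap to the next. The last rung lies in an absorbing band, and this forces the descent to be completed and prevents its reversal. A ladder with $P$ rungs lifts $P$ times the mass that it loses. We chain infinitely many ladders of increasing length.

The use of a finite resonant set, with an approximation argument in $\ell^1$, comes from \cite{CKSTT}, and near-resonances produced by the side lengths appear in \cite{GG}. The identities \eqref{MR} are Manley--Rowe relations \cite{MR}. Absorbing one product of a wave interaction to prevent back-conversion is a known device in nonlinear optics \cite{Ma}. What is new, to our knowledge, is the dissipative ladder of arbitrarily large gain, its placement in the spectrum, and its iteration with almost no loss of mass.

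Section \ref{S2} studies the linear propagators and an idealized ladder, and then shows that the equation reproduces this ladder. Section \ref{S3} proves the two theorems. Well-posedness is treated in Appendix \ref{App}.

\section{Auxiliary results}\label{S2}

\subsection{The linear propagators}
The first lemma applies to $f$ and to each $f_m$. For a scalar function $u$, extended by zero to $t<0$, put $\eta^t(s)=\int_{t-s}^tu$ and $\mathcal M[u](t)=\int_0^\infty g|\eta^t|^2ds$.

\begin{lemma}\label{identity}
If $u'+i\omega_ku+\beta_kf*u=h$ with $h$ continuous, then
\begin{equation}\label{diss}
\frac d{dt}\big(|u|^2+\beta_k\mathcal M[u]\big)=\beta_k\int_0^\infty g'|\eta^t|^2ds+2\re(h\bar u).
\end{equation}
Moreover, $|f*u|^2\le f(0)\mathcal M[u]$.
\end{lemma}

\begin{proof}
We have $f*u=\int_0^\infty g\eta^tds$, which gives the last inequality. Multiply $\partial_t\eta^t+\partial_s\eta^t=u(t)$ by $2g\overline{\eta^t}$, take real parts and integrate by parts in $s$. There is no boundary term at $s=0$, because $\eta^t(s)=O(s)$ and $sg(s)\le f(0)$. This gives $\mathcal M[u]'=\int g'|\eta^t|^2ds+2\re(\bar u\,f*u)$, and \eqref{diss} follows.
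\end{proof}

Let $S_k$ be the solution with $h=0$ and $S_k(0)=1$, and let $\sigma_k(t)=e^{i\omega_kt}S_k(t)$. By \eqref{diss}, $|\sigma_k|\le1$.

\begin{proof}[Proof of Proposition \ref{linear}]
Since $g'\le-cg$, \eqref{diss} shows that $\mathcal M[S_k]$ is bounded and integrable. Hence $S_k$ is Lipschitz, and $\mathcal M[S_k](t_j)\to0$ for some $t_j\to\infty$. As $\eta^t(s)=sS_k(t)+O(s^2)$ for $s\le1\le t$, we get $S_k(t_j)\to0$. The energy of each mode is non-increasing, so it tends to zero. We conclude by dominated convergence in $k$.
\end{proof}

\begin{lemma}\label{limits}
For $f$ and for all the kernels $f_m$, one has $|\sigma_k'(t)|\le2f(0)e^{2f(0)t}$. For fixed $k$, the function $\sigma_k$ of $f_m$ tends to that of $f$ as $m\to\infty$.

Now fix $m\ge0$, and let $\sigma^r_k$ correspond to the kernel $f_{m-1}+\gamma_me^{-rs}$. As $r\to\infty$, with $k=k(r)$,
\[
\sigma_k^r(t)\longrightarrow
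\begin{cases}
\sigma_k(t)\text{ for the kernel }f_{m-1}&\text{if $k$ is fixed},\\
\exp\big(-i(f_m(0)-\frac{1+i}2\gamma_m)t\big)&\text{if }\omega_k/r\to1,\\
\exp(-if_m(0)t)&\text{if }\omega_k/r\to\infty.
\end{cases}
\]
All these limits are locally uniform in $t$.
\end{lemma}

\begin{proof}
The equation for $S_k$ is equivalent to $\sigma_k=1-\kappa*\sigma_k$, where
\[
\kappa(t)=\beta_k\int_0^tf(s)e^{i\omega_ks}ds
=\frac{i\beta_k}{\omega_k}\Big(f(0)-f(t)e^{i\omega_kt}-\int_0^tg(s)e^{i\omega_ks}ds\Big).
\]
Thus $|\kappa|\le2f(0)$, and Gronwall's lemma applied to $\sigma_k'=-\kappa-\kappa*\sigma_k'$ gives the bound. By the Arzel\`a--Ascoli theorem and uniqueness for Volterra equations, weak-$*$ convergence of $\kappa$ implies locally uniform convergence of $\sigma_k$. This proves the assertion about $m\to\infty$.

If $\omega_k\to\infty$, the contribution of $f_{m-1}$ to $\kappa$ tends weakly-$*$ to $if_{m-1}(0)$, by the Riemann--Lebesgue lemma. The added exponential contributes
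\[
\gamma_m\beta_k\frac{1-e^{(i\omega_k-r)t}}{r-i\omega_k}.
\]
For $t>0$ this tends boundedly to $0$, $\frac{1+i}2\gamma_m$ and $i\gamma_m$ in the three cases. Finally, a constant $\kappa$ gives $\sigma=e^{-\kappa t}$.
\end{proof}

\subsection{Ladders}
We adjoin to $\N^n$ finitely many \emph{virtual} modes. They stand for very high frequencies that have not yet been chosen. The modes in $\N^n$ are called \emph{actual}.

\begin{definition}
A \emph{ladder} of level $m\ge1$ with \emph{sources} $p_1,\dots,p_P$, not necessarily distinct, consists of new virtual modes $b_0,\dots,b_P$ (the \emph{carriers}) and $q_1,\dots,q_P$ (the \emph{outputs}), together with the \emph{reactions}
\[
\{b_{l-1},p_l\}\longleftrightarrow\{b_l,q_l\},\qquad1\le l\le P.
\]
For a mode $a$ of the ladder we set $\sigma_a(t)=e^{-i\mu_at}$, where
\[
\mu_{b_P}=f_m(0)-\tfrac{1+i}2\gamma_m,\qquad\mu_a=f_m(0)\quad(a\ne b_P).
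\]
The ladder of level $0$ has $P=0$. Its only mode $b_0$ has $\mu_{b_0}=f_0(0)$ and counts as its output.
\end{definition}

An \emph{extended system} of level $m$ consists of the actual modes, with the $\sigma_k$ of the kernel $f_{m-1}$, and a ladder $\LL$ of level $m$ with actual sources. It may also contain a second ladder $\LL'$, of level $m+1$, whose sources are outputs of $\LL$. Let $F$ be its set of virtual modes.

A quadruple of modes $\bk=(k_1,k_2;k_3,k_4)$ has two \emph{sides}, $\{k_1,k_2\}$ and $\{k_3,k_4\}$. It is \emph{trivial} if they coincide. It \emph{is a reaction} if they are, in either order, the two sides of a reaction. If all its entries are actual, put
\[
\Gamma(\bk)=\int_\Omega e_{k_1}e_{k_2}e_{k_3}e_{k_4},\qquad\Phi(\bk)=\omega_{k_1}+\omega_{k_2}-\omega_{k_3}-\omega_{k_4}.
\]
If some entry is virtual, put $\Phi(\bk)=0$ and
\begin{equation}\label{Gamma}
\Gamma(\bk)=
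\begin{cases}
(3/2)^n&\text{if all entries are equal},\\
1&\text{for the other trivial quadruples},\\
2^{-n}&\text{for reactions},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The equation for $w(t)\in\ell^1(\N^n\cup F)$ is
\begin{equation}\label{ext}
\begin{split}
w_k(t)&=\sigma_k(t)w_k(0)-i\lambda\int_0^t\sigma_k(t-s)\mathcal N_k(s,w(s))\,ds,\\
\mathcal N_{k_4}(s,w)&=\sum_{k_1,k_2,k_3}\Gamma(\bk)e^{-i\Phi(\bk)s}w_{k_1}w_{k_2}\overline{w_{k_3}}.
\end{split}
\end{equation}
With $F=\emptyset$ and the kernel $f$, this is Duhamel's formula for \eqref{modes} in the variables $w_k=e^{i\omega_kt}y_k$.

For actual modes, $\Gamma(\bk)$ is the product over $\nu$ of $\frac14\sum\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$, where the sum runs over the signs with $\sum_j\varepsilon_jk_{j,\nu}=0$. We call $\bk$ \emph{linked} if such signs exist for every $\nu$. Only linked quadruples contribute. Two reactions share at most two modes, so in every extended system
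\begin{equation}\label{trilinear}
\sum_{k_4}|\Gamma(\bk)|\le2^n\qquad\text{for all }k_1,k_2,k_3.
\end{equation}
It is essential that this bound does not depend on the lengths of the ladders. By Lemmas \ref{local} and \ref{global}, finitely supported data give global solutions, bounded in $\ell^2$.

A ladder of level $j\ge1$ is \emph{loaded with} $\epsilon>0$ if
\[
|w_{b_0}(0)|^2=\epsilon,\qquad w_{b_l}(0)=0,\quad w_{q_l}(0)\ne0\quad(1\le l\le P).
\]
With $\lambda_*=2^{1-n}\lambda$, define
\[
X_l(t)=2\lambda_*\int_0^t\im\big(w_{b_{l-1}}w_{p_l}\overline{w_{b_l}w_{q_l}}\big)ds\quad(1\le l\le P),\qquad
X_{P+1}(t)=\gamma_j\int_0^t|w_{b_P}|^2ds.
\]
We use primes for the objects attached to $\LL'$.

\begin{lemma}\label{ladder}
Consider a solution of an extended system with finitely supported datum.
\begin{enumerate}
\item[i.] By time $t$, reaction $l$ has removed the amount $X_l(t)$ from each of $|w_{b_{l-1}}|^2$, $|w_{p_l}|^2$ and added it to each of $|w_{b_l}|^2$, $|w_{q_l}|^2$. In a ladder loaded with $\epsilon$, the function $X_{P+1}$ is non-decreasing and
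\begin{equation}\label{order}
0\le X_{P+1}\le X_P\le\dots\le X_1\le\epsilon .
\end{equation}
\item[ii.] If $\LL'$ is loaded with $\epsilon'$ and $\inf_{t\ge0}|w_p(t)|>0$ for each of its sources $p$, then $X'_{P'+1}(t)\to\epsilon'$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a virtual mode $a$, \eqref{ext} reads
\begin{equation}\label{ode}
i\frac{dw_a}{dt}=(\mu_a+V_a)w_a+\lambda_*\sum_{\{a,a_1\}\leftrightarrow\{a_2,a_3\}}\overline{w_{a_1}}w_{a_2}w_{a_3}.
\end{equation}
The sum is over the reactions containing $a$, and $V_a=2\lambda\|w\|_{\ell^2}^2+\lambda((3/2)^n-2)|w_a|^2$ is real and bounded. Multiplying by $\overline{w_a}$ and taking imaginary parts gives the first assertion. In particular,
\begin{equation}\label{MR}
|w_{b_0}|^2=\epsilon-X_1,\qquad|w_{b_l}|^2=X_l-X_{l+1}\quad(1\le l\le P),
\end{equation}
which proves \eqref{order}.

For (ii) we drop the primes. By \eqref{ode}, all virtual amplitudes are bounded and Lipschitz on $[0,\infty)$. This includes the sources of $\LL'$. Each output of $\LL'$ belongs to one reaction only, so $|w_{q_l}|^2=|w_{q_l}(0)|^2+X_l$ stays away from zero.

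By \eqref{order}, $w_{b_P}\in L^2(0,\infty)$, and hence $w_{b_P}(t)\to0$. Suppose that $w_{b_l},\dots,w_{b_P}$ tend to zero for some $l\ge1$, and put $h=w_{b_{l-1}}w_{p_l}\overline{w_{q_l}}$. The equation for $w_{b_l}$ gives $\int_t^{t+\tau}h\to0$ for every $\tau>0$. Since $h$ is Lipschitz, $h(t)\to0$, and therefore $w_{b_{l-1}}(t)\to0$. By induction all carriers tend to zero. Summing \eqref{MR} gives $X_{P+1}\to\epsilon$.
\end{proof}

\subsection{Placing a ladder in the spectrum}
In this subsection $b_l$ and $q_l$ denote vectors of $\N^n$.

\begin{definition}
Let $p_1,\dots,p_P\in Q_L$ and $0\le l\le P$. Consider a family $\Lambda=\{b_l,\dots,b_P,q_{l+1},\dots,q_P\}$ in $\N^n$, and put $S=Q_L\cup\Lambda$. We call $\Lambda$ an \emph{$L$-placement} if:
\begin{enumerate}
\item[(P1)] for each $\nu$, the $\nu$-th coordinates of its members are distinct and larger than $L$;
\item[(P2)] $\omega_{b_P}>L+\max_{Q_L}\omega$, and $\omega_a>L\omega_{b_P}$ for its other members $a$;
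\item[(P3)] the reactions $(b_{j-1},p_j;b_j,q_j)$, $j>l$, are linked and satisfy $|\Phi|<1/L$;
\item[(P4)] every linked quadruple with at least three entries in $S$, at least one entry in $\Lambda$, and $|\Phi|\le L$, is trivial or is one of these reactions.
\end{enumerate}
The placement is \emph{complete} if $l=0$.
\end{definition}

The arithmetic input that we need is the following property.
\begin{enumerate}
\item[(R)] For every $L$ and $p_1,\dots,p_P\in Q_L$ there is $\xi\in\N^n$ such that, for all large $N$, a complete $L$-placement with $b_P=N\xi$ exists.
\end{enumerate}

\begin{lemma}\label{arith4}
For equation \eqref{main}, property {\rm(R)} holds for all $\alpha$ in a residual set $\mathcal G\subset(0,\infty)^n$.
\end{lemma}

\begin{proof}
We successively add \emph{new} modes of the form $[N\xi+c]$, where $\xi$ and $c$ are fixed, no coordinate of $\xi$ vanishes, and $N\to\infty$. In (P4), only quadruples containing a new mode need checking. By symmetry we may assume that $k_1,k_2,k_3$ lie in the enlarged set $S$ and that $\varrho\ge1$ of them are new. Then
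\begin{equation}\label{k4}
k_4=[N\theta\xi+h],
\end{equation}
where $h$ does not depend on $N$ and $\theta$ is a diagonal matrix. The diagonal entries of $\theta$ equal $1$ if $\varrho=1$, lie in $\{0,2\}$ if $\varrho=2$, and lie in $\{1,3\}$ if $\varrho=3$. There are finitely many choices of entries and signs. It suffices to treat one choice for which $|\Phi|\le L$ for infinitely many $N$.

\smallskip
\noindent\textbf{Step 1. The last carrier.}
Assume that the $\alpha_\nu$ are linearly independent over $\mathbb Q(\sqrt2)$, which is a residual condition. Take $\xi=(1,\dots,1)$ and $b_P=N\xi$.

If $\varrho=1$, the new entry must be on the side opposite to $k_4$, since otherwise $\Phi\to-\infty$. Then $\Phi=-4N^3|\xi|^2\,\xi\cdot h+O(N^2)$. So $h=0$, and the quadruple is trivial.

If $\varrho=2$ and $k_1,k_2$ are new, then $N^{-4}\Phi\to2|\xi|^4-|\theta\xi|^4\ne0$, which is excluded. If the two new entries are on opposite sides, then $N^{-4}\Phi\to-|\theta\xi|^4$. So $\theta=0$, and the quadruple is trivial.

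If $\varrho=3$, then $\theta=I$ and all entries are equal. Thus $\{N\xi\}$ is an $L$-placement for all large $N$.

\smallskip
\noindent\textbf{Step 2. A new rung.}
Fix a family $\Lambda$ with $l\ge1$. The set $O$ of those $\alpha$ for which it is an $L$-placement is open, being defined by finitely many strict inequalities. The subset $O'\subset O$ on which $\Lambda$ can be extended by two modes $b_{l-1},q_l$ is open too. We prove that $O'$ is dense in $O$. The lemma follows on removing the countably many nowhere dense sets $O\setminus O'$ from the set of Step 1.

Let $\alpha^0\in O$ be rational. Put $b=b_l$, $p=p_l$ and $d=b-p\in\N^n$. Let $C_0$ be three times the largest coordinate occurring in $S$. A rational hyperplane is not a finite union of proper subspaces. So there is $\xi\in\Z^n$ such that, at $\alpha^0$,
\[
\xi\cdot d=0,\qquad\xi\cdot h\ne0\quad\text{for all }h\in\Z^n\setminus\R d\text{ with }\max_\nu|h_\nu|\le C_0.
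\]
Taking coordinate vectors for $h$ shows that no $\xi_\nu$ vanishes. Set
\[
q_l=[N\xi],\qquad b_{l-1}=[N\xi+d].
\]
The new reaction is linked. We have $\omega(N\xi+d)-\omega(N\xi)=4N^3|\xi|^2\,\xi\cdot d+O(N^2)$, and $\xi\cdot d$ changes sign when $\alpha_1$ crosses $\alpha_1^0$. The intermediate value theorem gives points $\alpha^N\to\alpha^0$ at which
\begin{equation}\label{resonance}
\omega_{b_{l-1}}-\omega_{q_l}=\omega_b-\omega_p .
\end{equation}
From now on we work at $\alpha^N$. For large $N$ we have $\alpha^N\in O$, and (P1)--(P3) hold for the extended family.

By \eqref{resonance}, $|N\xi+d|^2-|N\xi|^2=O(N^{-2})$. Hence, for fixed $\tau\in\R$,
\[
|N\xi+\tau d|^2-|N\xi|^2=(\tau^2-\tau)|d|^2+o(1).
\]
Together with the choice of $\xi$, this gives
\[
|\omega(N\xi+h)-\omega(N\xi)|\to\infty\qquad\text{if }\max_\nu|h_\nu|\le C_0\text{ and }h\notin\{0,d\}.
\]
The vector $h$ in \eqref{k4} satisfies this size bound. Also, $2|\xi|^4\ne|\theta\xi|^4$ at $\alpha^0$, because $\sqrt2$ is irrational. Comparing the terms of order $N^4$ as in Step 1, we obtain:
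\begin{enumerate}
\item[(a)] if $\varrho$ is odd, then $k_4$ is new, and for $\varrho=1$ it is opposite to the other new entry;
\item[(b)] if $\varrho=2$, then the two new entries are on opposite sides and $\theta=0$.
\end{enumerate}

\smallskip
\noindent\textbf{Step 3. Verification of (P4).}
Suppose that all four entries are new. By \eqref{resonance}, $\Phi$ is an integer multiple of $\omega_b-\omega_p$, which exceeds $L$. The multiple must be zero, and the quadruple is trivial.

Otherwise, by (a) and (b), each side has exactly one new entry. The other two entries $u,u'$ do not depend on $N$, and at least one of them lies in the original set $S$. If the new entries are equal, then $u=u'$, since the quadruple is linked, and so it is trivial.

If they differ, the quadruple is $(b_{l-1},u;q_l,u')$ up to symmetry, and $\pm d_\nu\pm u_\nu\pm u'_\nu=0$ for each $\nu$. Then $(b,u;p,u')$ is linked, and it has the same $\Phi$ by \eqref{resonance}. By (P4) for $\Lambda$, it is trivial or is an earlier reaction. No earlier reaction has $b$ opposite to an element of $Q_L$. Therefore $u=p$ and $u'=b$, and our quadruple is the new reaction. This shows that $\alpha^N\in O'$ for large $N$.
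\end{proof}

\begin{lemma}\label{arith2}
Property {\rm(R)} holds for equation \eqref{second} on the square.
\end{lemma}

\begin{proof}
We follow the previous proof, with $\omega(k)=|k|^2$. Let $\widetilde S=\{u\in\Z^2:[u]\in S\}$ and $b=b_l$. We carry one more condition through the induction.
\begin{enumerate}
\item[(P5)] Distinct members of $\Lambda$ differ by more than $20L$ in each coordinate. For every $p\in Q_L$, the vector $d=b-p$ has two distinct coordinates, both larger than $20L$. If $u\ne u'$ lie in $\widetilde S$ and $u-u'\in\R d$, then $\{u,u'\}=\pm\{b,p\}$.
\end{enumerate}
The last clause will be checked with the following observation. Suppose that $\xi_1\xi_2\ne0$, $c\notin\R\xi$, and $\vartheta$ is a diagonal matrix. If $N\vartheta\xi+h$ is parallel to $N\xi+c$ for infinitely many $N$, their determinant vanishes identically in $N$. Consequently,
\begin{equation}\label{parallel}
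\vartheta=\chi I\quad\text{and}\quad h=\chi c\qquad\text{for some scalar }\chi.
\end{equation}

Start with $b_P=N\xi$, where $\xi=(1,2L+1)$. This $\xi$ is neither orthogonal nor parallel to a nonzero integer vector with coordinates of size at most $2L$. Also, $2|\xi|^2\ne|\theta\xi|^2$ when $\theta$ has diagonal entries in $\{0,2\}$. So Step 1 applies. In the last clause of (P5), \eqref{parallel} gives $u-u'=\chi(N\xi-p)$ with $|\chi|\in\{1,2\}$. The case $|\chi|=2$ would force $p=0$, and $|\chi|=1$ gives $\{u,u'\}=\pm\{b_P,p\}$. The other clauses hold for large $N$.

To add a rung, put $p=p_l$, $d=b-p$, $\xi=(d_2,-d_1)$, and
\[
q_l=[N\xi+p],\qquad b_{l-1}=[N\xi+b].
\]
We have
\[
\psi(\tau):=\omega(N\xi+p+\tau d)-\omega(N\xi+p)=\tau^2|d|^2+2\tau\,p\cdot d,
\]
so \eqref{resonance} holds exactly. Since $d_1\ne d_2$, the terms of order $N^2$ give (b).

For odd $\varrho$, the same terms give $\theta=I$ and the position stated in (a). Write $k_4=[N\xi+p+h]$. Then $\Phi=-2N\xi\cdot h+O(1)$, so $h=\tau d$. If $\varrho=1$, the last clause of (P5) shows that either the quadruple is trivial, or its two old entries are $b$ and $p$ and contribute $\pm d$ to $h$. In the latter case, and also when $\varrho=3$,
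\[
\Phi=\tau'\psi(1)-\psi(\tau)=(\tau'-\tau^2)|d|^2+2(\tau'-\tau)\,p\cdot d
\]
with $\tau,\tau'\in\{-1,0,1,2\}$. By (P5), $L<p\cdot d<|d|^2/20$. Thus $|\Phi|\le L$ forces $\tau'=\tau^2=\tau$, so $k_4$ is new. This proves (a), and Step 3 gives (P4).

It remains to check (P5) for $b_{l-1}$. Only the last clause is not immediate for large $N$. After reflecting the second coordinate, the direction to consider is $N\xi+b-p'$, where $[p']\in Q_L$ and $p'_1>0>p'_2$. The vector $b-p'$ has positive coordinates, so it is not parallel to $\xi$. By \eqref{parallel}, after ordering $u$ and $u'$, we have $u-u'=\chi(N\xi+b-p')$ with $\chi\in\{1,2\}$.

If $\chi=2$, both vectors are new and $2(b-p')\in\{2b,b+p,2p\}$. This is impossible, since $p'\ne0$ and $d_\nu>20L$. If $\chi=1$, we may replace $(u,u')$ by $(-u',-u)$ and assume that $u$ is the new vector. Either $u=N\xi+b$ and $u'=p'$, as required, or $u=N\xi+p$ and $[u']=b-p-p'$. This last vector lies outside $Q_L$, is different from $b$, and is within $2L$ of $b$ in each coordinate. By (P5) for $\Lambda$, it is not in $S$, so the second alternative does not occur.
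\end{proof}

\subsection{From virtual to actual modes}
Assume (R), and consider an extended system of level $m$ with two ladders $\LL$ and $\LL'$. For fixed $L$, the ratio of consecutive values $\omega(N\xi)$ tends to one. So for all large $r$ we can choose a complete $L(r)$-placement of $\LL$, in such a way that
\[
L(r)\to\infty,\qquad\omega_{b_P}/r\to1\qquad(r\to\infty).
\]
Let $\iota$ send each mode of $\LL$ to its position in $\N^n$ and fix all other modes. Let $\Sigma^r$ be the extended system of level $m+1$ with kernel $f_{m-1}+\gamma_me^{-rs}$ and with the single ladder $\LL'$, whose sources $p$ are replaced by $\iota p$.

Consider a placed reaction. By (P1), in each coordinate its four entries are distinct. Hence exactly two choices of signs, opposite to each other, give a zero sum, and $\Gamma=\pm2^{-n}$. Let $\varsigma_{q_l}$ be this sign for reaction $l$. Give each output of $\LL'$ the sign of the source in its reaction, and put $\varsigma_k=1$ for all other modes. By (P1) and \eqref{Gamma},
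\begin{equation}\label{signs}
\varsigma_{k_1}\varsigma_{k_2}\varsigma_{k_3}\Gamma(\iota\bk)=\varsigma_{k_4}\Gamma(\bk)
\end{equation}
for all reactions, and for all trivial quadruples with entries in $F\cup Q_{L(r)}$.

Let $J_r$ be the linear map that sends the basis vector of index $k$ to $\varsigma_k$ times the basis vector of index $\iota k$. It has norm one on $\ell^1$, and it fixes sequences supported in $\N^n$.

\begin{lemma}\label{average}
Let $w$ be a solution of the system with two ladders, with finitely supported datum. Let $w^r$ be the solution of $\Sigma^r$ with datum $J_rw(0)$. Then, for every $T$,
\[
\sup_{0\le t\le T}\|w^r(t)-J_rw(t)\|_{\ell^1}\longrightarrow0\qquad(r\to\infty).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{local}, it suffices to show that $J_rw$ satisfies the equation of $\Sigma^r$ up to an error tending to zero in $C([0,T];\ell^1)$. By Lemma \ref{limits} and (P2), $\sigma^r_{\iota k}\to\sigma_k$ uniformly on $[0,T]$, for each fixed actual or virtual mode $k$. This settles the linear term.

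Expand the cubic term of $\Sigma^r$ at $J_rw$ as a sum over the triples $(k_1,k_2,k_3)$ of modes of the original system. Expand in the same way the image under $J_r$ of the cubic term of $w$. By \eqref{trilinear}, a triple contributes at most $2^n|\lambda|\int_0^T|w_{k_1}w_{k_2}w_{k_3}|\,ds$ to either sum. These bounds are summable and independent of $r$. So we may fix the triple, and assume that its actual entries lie in $Q_{L(r)}$.

\smallskip
\noindent\textbf{Case 1.} \emph{All entries are actual.}
Both sums contain the same finitely many $k_4$, with the same $\Gamma$ and $\Phi$. The propagators converge.

\smallskip
\noindent\textbf{Case 2.} \emph{Some entry belongs to $\LL'$.}
In both systems, only trivial quadruples and reactions of $\LL'$ contribute. They correspond under $\iota$, which is injective on $F\cup Q_{L(r)}$. The difference tends to zero by \eqref{signs}.

\smallskip
\noindent\textbf{Case 3.} \emph{Some entry belongs to $\LL$, and none to $\LL'$.}
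Trivial quadruples and reactions of $\LL$ again correspond, now with $|\Phi(\iota\bk)|<1/L(r)$. Their contributions cancel in the limit. The other terms occur only in $\Sigma^r$. Their coefficients are bounded by \eqref{trilinear}, and by (P4) they contain a factor
\[
\int_0^t\sigma^r_k(t-s)e^{-i\Phi s}\big(w_{k_1}w_{k_2}\overline{w_{k_3}}\big)(s)\,ds,\qquad|\Phi|>L(r).
\]
The functions $\sigma_k^r$ are bounded and Lipschitz on $[0,T]$, uniformly in $k$ and $r$. Approximate the fixed continuous function $w_{k_1}w_{k_2}\overline{w_{k_3}}$ by a $C^1$ function and integrate by parts. This shows that these integrals tend to zero uniformly.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{S3}

Property (R) holds in both settings, by Lemmas \ref{arith4} and \ref{arith2}. In parts a)--d) we fix one triple $(\varphi,M,\delta)$, with $\varphi$ a finite sum of modes. Put $\delta_m=2^{-m-1}\delta$ for $m\ge0$.

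\medskip
\noindent a) \emph{The induction.}
We construct extended systems $\Sigma_m$ of level $m$ with a single ladder $\LL_m$, solutions $w^m$ with finitely supported data, and times $T_m$. For $m\ge1$, the ladder $\LL_m$ has length $P_m$, is loaded with $\epsilon_m$, and satisfies
\begin{equation}\label{H}
P_m\epsilon_m=M\prod_{j<m}(1-\delta_j),\qquad X_{P_m+1}(T_m)>(1-\delta_m)\epsilon_m .
\end{equation}
The datum of $w^0$ consists of the coefficients of $\varphi$ and the value $\sqrt M$ on the virtual mode. We put $\epsilon_0=M$ and $T_0=0$.

Suppose that $\Sigma_m$, $w^m$ and $T_m$ are given. For a large integer $K$, attach a ladder $\LL_{m+1}$ that uses each output of $\LL_m$ as a source exactly $K$ times. Load it with
\[
\epsilon_{m+1}=(1-\delta_m)\epsilon_m/K,
\]
and give each of its outputs the initial value $\sqrt{\epsilon_{m+1}}/P_{m+1}$. Then the equality in \eqref{H} holds at level $m+1$. Let $\widetilde w^m$ be the solution of this system with two ladders.

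The extension of $w^m$ by zero solves the same system, and the two data differ by $2\sqrt{\epsilon_{m+1}}$ in $\ell^1$. The constants in Lemma \ref{local} do not depend on $K$. Hence $\widetilde w^m-w^m\to0$ in $C([0,T_m];\ell^1)$ as $K\to\infty$. Fix $K$ so large that
\begin{equation}\label{attach}
\|\widetilde w^m-w^m\|_{\ell^1}\le\delta_m/4\qquad\text{on }[0,T_m].
\end{equation}
When $m\ge1$, we also require that the strict inequality in \eqref{H} holds for $\widetilde w^m$, and that the outputs of $\LL_m$ do not vanish on $[0,T_m]$. The latter is possible because $|w^m_{q_l}(t)|\ge|w^m_{q_l}(0)|>0$.

We check that the sources of $\LL_{m+1}$ stay away from zero after $T_m$. The quantities $X_l$ now refer to $\widetilde w^m$. By \eqref{order}, the new ladder removes at most $K\epsilon_{m+1}=(1-\delta_m)\epsilon_m$ from each source. If $m=0$, at least $\delta_0M$ remains. If $m\ge1$ and $t\ge T_m$, then
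\begin{equation}\label{filled}
X_l(t)\ge X_{P_m+1}(T_m)>(1-\delta_m)\epsilon_m,
\end{equation}
and so $|\widetilde w^m_{q_l}(t)|\ge|\widetilde w^m_{q_l}(0)|>0$. Lemma \ref{ladder}(ii) therefore gives $T_{m+1}\ge T_m+1$ with
\begin{equation}\label{next}
X'_{P_{m+1}+1}(T_{m+1})>(1-\delta_{m+1})\epsilon_{m+1}.
\end{equation}
The mass that $\LL_{m+1}$ removes from its sources is added to its own outputs. Thus \eqref{filled} and \eqref{H} also give
\begin{equation}\label{mass}
\sum_{a\in\LL_m\cup\LL_{m+1}}|\widetilde w^m_a(t)|^2\ge M\prod_{j\le m}(1-\delta_j)\ge(1-\delta)M\qquad(t\ge T_m).
\end{equation}
For $m=0$ the sum is at least $M$, so \eqref{mass} holds in that case too.

\medskip
\noindent b) \emph{The choice of $r_m$.}
Apply Lemma \ref{average} to $\widetilde w^m$ on $[0,T_{m+1}]$. Write $\Sigma_{m+1}$, $w^{m+1}$, $J_m$ and $L_m$ for the objects $\Sigma^r$, $w^r$, $J_r$ and $L(r)$ at $r=r_m$. For $m=0$ the number $r_0$ is only an auxiliary parameter, since $\gamma_0=0$.

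There is a threshold $R_m\ge1$ such that every $r_m\ge R_m$ has the following three properties. First, on $[0,T_{m+1}]$,
\begin{equation}\label{realize}
\|w^{m+1}-J_m\widetilde w^m\|_{\ell^1}\le\delta_m/4,\qquad\sum_{k\in\N^n\setminus Q_{L_m}}|\widetilde w^m_k|\le\delta_m/4.
\end{equation}
The second bound uses the compactness of $\widetilde w^m([0,T_{m+1}])$ in $\ell^1$. Second, $Q_{L_m}$ contains all the modes placed earlier. Third, \eqref{next} holds for $w^{m+1}$.

The ladder $\LL_{m+1}$ is still loaded with $\epsilon_{m+1}$, because $J_m$ changes only signs on it. So \eqref{H} holds at level $m+1$. The threshold $R_m$ depends only on the choices made before $r_m$. Making these by a fixed rule, we may regard it as a function of $r_1,\dots,r_{m-1}$. Note that $T_m\to\infty$ and $L_m\to\infty$.

\medskip
\noindent c) \emph{The limit.}
Put $Y^m=J_mw^m$, which is supported in $\N^n$. By \eqref{attach} and \eqref{realize},
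\[
\|w^{m+1}-Y^m\|_{\ell^1}\le\delta_m/2\qquad\text{on }[0,T_m].
\]
Applying $J_{m+1}$ gives the same bound for $Y^{m+1}-Y^m$. Hence $Y^m$ converges, locally uniformly in time, to some $Y\in C([0,\infty);\ell^1(\N^n))$. Moreover, the actual part of $w^m$ tends to $Y$, and its virtual part tends to zero in $\ell^1$.

Fix $k\in\N^n$. By \eqref{trilinear} and Lemma \ref{limits}, we can pass to the limit in the equation \eqref{ext} for $w_k^m$. We find that $Y$ solves \eqref{ext} with the kernel $f$ and no virtual modes. Thus $y(t)=\sum_ke^{-i\omega_kt}Y_k(t)e_k$ is a global solution. Now $Y^0(0)$ is the sequence of coefficients of $\varphi+\sqrt Me_k$, where $k$ is the position of $\LL_0$. Since $\sum_m\delta_m/2=\delta/2$, the datum satisfies \eqref{datum}.

\medskip
\noindent d) \emph{Escape of the mass.}
Let $T_m\le t\le T_{m+1}$. Then
\[
\|Y-J_{m+1}J_m\widetilde w^m\|_{\ell^1}\le\|Y-Y^{m+1}\|_{\ell^1}+\|w^{m+1}-J_m\widetilde w^m\|_{\ell^1}\le\tfrac34\delta_m .
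\]
The map $J_{m+1}J_m$ sends the modes of $\LL_m\cup\LL_{m+1}$ to distinct positions outside $Q_{L_m}$. By \eqref{mass} and the second bound in \eqref{realize},
\[
\|(I-\Pi_{L_m})y(t)\|\ge\sqrt{(1-\delta)M}-\delta_m .
\]
This proves \eqref{escape}. Since $E$ is non-increasing and $2E\ge\|y\|^2$, we get $E(t)\ge\frac12(1-\delta)M$ for all $t$.

\medskip
\noindent e) \emph{One kernel for all data.}
Enumerate the triples $(\varphi,M,\delta)$ in which $M$ and $\delta$ are rational and $\varphi$ is a finite sum with coefficients in $\mathbb Q+i\mathbb Q$. For the $j$-th triple, run a)--d) with $f_{j-1}$ in place of $f_0$ and with the amplitudes $\gamma_j,\gamma_{j+1},\dots$. This is allowed, because $f_{j-1}$ satisfies the conditions imposed on $f_0$. It produces thresholds only for $r_j,r_{j+1},\dots$.

Each $r_m$ is then subject to at most $m$ thresholds, all functions of $r_1,\dots,r_{m-1}$, and we take their maximum. The conclusion now holds for all the enumerated triples, with the same kernel. A general triple is approximated by an enumerated one with slightly larger $M$ and smaller $\delta$. This proves both theorems.\qed

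\appendix
\section{Well-posedness}\label{App}

The first lemma applies to extended systems, and also to \eqref{ext} with $F=\emptyset$ and the kernel $f$. We write $v_k=e^{-i\omega_kt}w_k$ for $k\in\N^n$, and $v=\sum v_ke_k$.

\begin{lemma}\label{local}
Every datum in $\ell^1$ has a unique maximal solution, which continues as long as its $\ell^1$ norm stays bounded. The quantity
\begin{equation}\label{total}
\|w(t)\|_{\ell^2}^2+\sum_{k\in\N^n}\beta_k\mathcal M[v_k](t)
\end{equation}
is finite and non-increasing.

Given $T$ and $D$, there is $C=C(T,D,\lambda,n)$ with the following property. Suppose that $\widetilde w\in C([0,T];\ell^1)$ has norm at most $D$ and satisfies \eqref{ext}, with datum $w(0)$, up to an error of norm $\varepsilon\le1/C$. Then $w$ exists on $[0,T]$, and $\|w-\widetilde w\|_{\ell^1}\le C\varepsilon$ there.
\end{lemma}

\begin{proof}
We have $|\sigma_k|\le1$ and, by \eqref{trilinear},
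\[
\|\mathcal N(s,w)-\mathcal N(s,\widetilde w)\|_{\ell^1}\le3\cdot2^n\max\{\|w\|_{\ell^1},\|\widetilde w\|_{\ell^1}\}^2\|w-\widetilde w\|_{\ell^1}.
\]
The contraction principle gives existence and uniqueness. The integral equation gives a limit at any finite time up to which $w$ is bounded, and hence continuation. Gronwall's lemma, applied as long as $\|w-\widetilde w\|_{\ell^1}\le1$, gives the last assertion.

Exchanging the two sides of a quadruple preserves $\Gamma$ and changes the sign of $\Phi$. Thus $\sum_k\mathcal N_k\overline{w_k}$ is real. Integrate \eqref{diss} in time for each actual mode, use $\im\mu_a\le0$ for the virtual ones, and sum. This proves the claim about \eqref{total}.
\end{proof}

\begin{lemma}\label{global}
In the settings of Theorems \ref{T1} and \ref{T2}, the solution of an extended system with finitely supported datum is global.
\end{lemma}

\begin{proof}
Restrict the actual modes to a box $Q_L$ containing the actual sources and the actual support of the datum. The quantity \eqref{total} is non-increasing for this truncated system too, so its solution is global. We bound this solution in $\ell^1$ on each interval $[0,T]$, uniformly in $L$. That suffices, since the Gronwall argument of Lemma \ref{local} shows that the truncated solutions converge to the true one on compact subintervals of its interval of existence.

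Let $A$ be the operator with eigenvalues $\omega_k$, and let $f$ now denote the kernel of the system. The actual part satisfies
\[
iv_t=G+Z-iB\phi,\qquad G=Av+\lambda\Pi_L(|v|^2v),\qquad\phi=f*v,
\]
where $Z=2\lambda\sum_{a\in F}|w_a|^2v+\mathcal R$. Here $\mathcal R$ is a combination of the functions $e_p$, with $p$ an actual source. By \eqref{total} and Lemma \ref{identity}, the virtual amplitudes, the coefficients of $\mathcal R$, and the norms $\|v\|$ and $\|B^{1/2}\phi\|$ are bounded.

Put $H=\langle Av,v\rangle+\frac\lambda2\|v\|_{L^4}^4$. Since $\langle G,iv\rangle=0$,
\[
H'=2\langle G,v_t\rangle=-2\langle G,i\mathcal R\rangle-2\langle G,B\phi\rangle .
\]
Insert $G=iv_t-Z+iB\phi$ in the last term, and use $\phi_t=f(0)v-g*v$. This gives
\[
\frac d{dt}\big(H+2\langle iv,B\phi\rangle\big)=-2\langle G,i\mathcal R\rangle+2\langle Z,B\phi\rangle-2\langle iv,B(g*v)\rangle .
\]
By the Gagliardo--Nirenberg inequality,
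\[
|\langle G,i\mathcal R\rangle|\le C(1+\|v\|_{L^3}^3)\le C(1+\|B^{1/2}v\|).
\]
As $g\in L^1$, the derivative above is at most $C(1+\sup_{[0,t]}\|B^{1/2}v\|^2)$. On the other hand,
\[
H+2\langle iv,B\phi\rangle\ge\tfrac12\|B^{1/2}v\|^2-C.
\]
This is immediate for $\lambda>0$. For \eqref{main} with $\lambda<0$, it follows from $\|v\|_{L^4}^4\le C\|\Delta v\|^{n/2}$ and $n\le3$. Gronwall's lemma now bounds $\|B^{1/2}v\|$ on $[0,T]$.

For \eqref{main} this is a bound in $H^2\cap H_0^1$, which embeds in $\W$ when $n\le3$. For \eqref{second} it is a bound in $H_0^1$. The inequalities of Brezis and Gallouet \cite{BG} then give
\[
\||v|^2v\|_{H^2}\le C\|v\|_{L^\infty}^2\|v\|_{H^2},\qquad\|v\|_{L^\infty}^2\le C\log(2+\|v\|_{H^2}).
\]
By \eqref{ext} and $|\sigma_k|\le1$, the function $U=2+\|\Delta v\|$ satisfies $U(t)\le C+C\int_0^tU\log U\,ds$. Hence $U$ is bounded on $[0,T]$, and we conclude as before.
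\end{proof}

\end{document}
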